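# Lower bounds on the size of semicorrect perceptron cascades for densely sampled EXOR problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A cascade of multiplexed dual output perceptrons is trained by semicorrect separations, meaning that each new neuron makes errors of one kind only. This paper asks how large such a cascade must be when the labels come from a small network of the same type. Two neurons realize the four-quadrant EXOR problem. Nevertheless, on $N$ standard Gaussian samples in $\mathbb R^d$ with $\alpha=N/d$ large, with high probability every semicorrect cascade with zero training error has at least $c\alpha/\log^3\alpha$ neurons, while $\alpha+2$ suffice for arbitrary labels. The same holds for labels produced by any fixed cascade whose hyperplanes are distinct and not all parallel. On the $n\times n$ grid with integer weights bounded by $W$, EXOR needs at least $c\,2^{cn/W}$ semicorrect neurons. For $Cn^{1/3}\le W\le n$, every labeling of the grid can be realized with $6n^2\,2^{C(n/W)^2}$ of them.

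**Key words:** Discrete perceptron, cascade model, semicorrect separation, network size, discrete weights

## 1. Introduction

A discrete perceptron computes the indicator of a halfspace. Constructive algorithms handle nonseparable samples by adding such neurons one at a time. In the cascade of Genç and Güzeliş [1], each neuron is trained on the errors left by the preceding ones, and multiplexers combine the outputs into their ex-or. Convergence is obtained by requiring every separation to be *semicorrect*: a neuron may give false 0s or false 1s, but not both.

The same input–output function is computed by the parity machine, for which several constructive methods exist [2, 3, 4]. Separations with one pure side are used in the sequential learning algorithm (SLA) [5] and in CARVE [6]. Those algorithms discard the samples on the pure side. The cascade of [1] keeps them, with their desired outputs inverted, and they constrain all later neurons.

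The algorithm is illustrated in [1] on the 4 points of the EXOR problem, where it produces 2 neurons. The same 2 neurons classify all 4 quadrants correctly. It is therefore natural to ask: *does the constructed network stay small when the quadrants are filled with samples?*

Several related results are known. Any labeling of $N$ points in general position in $\mathbb R^d$ is realized by about $N/d$ hidden neurons [7]. A run of the SLA is a linear decision list, and exponential lower bounds on such lists are known for particular Boolean functions [8]. EXOR-type configurations are also known to obstruct the exact realization of a region by one hidden layer; see [9] and the work discussed there. These results do not answer the question. In particular, it is shown below that decision list bounds cannot exceed $O(\sqrt N)$ on average for EXOR samples from a square.

It is proven here that random EXOR samples are, up to logarithmic factors, as expensive for a semicorrect cascade as the worst labeling. The effect of integer weights, for which size increases of up to about 20% were observed in [1], is then considered. On a planar grid, and as long as the weights keep somewhat more than a third of the input bits, the growth caused by dropping further bits is shown to be doubly exponential. The lower bounds assume zero training error and hold however the semicorrect separations are chosen. The upper bounds assert the existence of a semicorrect cascade and do not describe the minimal-error choice made in [1].

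Section 2 restates the model. Section 3 treats random samples and Section 4 treats discrete weights. Section 5 compares the cascade with the SLA, and Section 6 concludes the paper.

## 2. Model

Halfspaces may be open or closed, and $\emptyset$ and $\mathbb R^d$ count as halfspaces. Logarithms are to base 2. The letters $c$ and $C$ denote positive constants whose values may change.

Let $X\subset\mathbb R^d$ be finite and labeled by $F:\mathbb R^d\to\{0,1\}$. For neurons $z_1,\dots,z_m$, the desired selector signals are $u_0=F$ and $u_j=u_{j-1}\oplus z_j$. The cascade realizes $F$ on $X$ when $u_m=0$ on $X$.

**Definition 1 (Semicorrect size)** *A cascade realizing $F$ on $X$ is semicorrect if, for each $j$, either $z_j\le u_{j-1}$ on $X$ or $z_j\ge u_{j-1}$ on $X$. The least number of neurons in such a cascade is denoted by $s(X,F)$.*

Every network returned by the algorithm of [1] is semicorrect.

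**Definition 2 (Flip sequence)** *For halfspaces $H_1,\dots,H_m$, put $f_0=F$ and $f_j=f_{j-1}\oplus 1_{H_j}$. They form a flip sequence if each $f_{j-1}$ is constant on $X\cap H_j$ and $f_m$ is constant on $X$.*

**Property 1** *Semicorrect cascades with $m\ge1$ neurons and flip sequences of length $m$ can be converted into each other without changing the hyperplanes.*

**Proof** If $z_j\le u_{j-1}$, take $H_j=\{z_j=1\}$. Otherwise take $H_j=\{z_j=0\}$. Then $u_{j-1}$ is constant on $X\cap H_j$, and each $f_j$ equals $u_j$ or $1-u_j$.

Conversely, take $z_j=1_{H_j}$ if $u_{j-1}=1$ on $X\cap H_j$, and $z_j=1-1_{H_j}$ otherwise. At the last step, $u_{m-1}$ agrees on $X$ with $1_{H_m}$ or with its complement, and that function is taken as $z_m$. □

It is convenient to append the flip $H_{m+1}=\mathbb R^d$, which is legal because $f_m$ is constant. Put $\sigma_j=+1$ if $f_{j-1}=0$ on $X\cap H_j$, and $\sigma_j=-1$ otherwise. On $X$, the $j$th flip adds $\sigma_j1_{H_j}$ as an ordinary integer function. Hence, for $1\le t\le m+1$, the function

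$$E_t:=F+\sum_{j<t}\sigma_j1_{H_j}-\frac{1-\sigma_t}{2}\tag{1}$$

vanishes on $X\cap H_t$.

## 3. Size of the constructed network

The lower bounds rest on the following observation. Consider the first flip that comes close to the center of the EXOR pattern. Its halfplane contains a piece of the class boundary, which must already have been erased. All earlier lines avoid the center, so those that reach this piece cross it transversally. Such lines are very inefficient at erasing a boundary.

### 3.1. Erasing a boundary by transversal flips

The first lemma is a quantitative form of a principle from limited-data tomography: an edge is hard to see along lines that are not tangent to it [10]. Its proof uses the classical construction of cutoff functions by repeated convolution.

Let $A\ge1$, $\rho>0$, and an integer $q\ge2$ be given, and put

$$\tau=\frac{\rho}{16Aq},\qquad Q=[-\rho,\rho]^2 .$$

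A measurable function $h:\mathbb R^2\to[0,1]$ is called *steep* if it has a period $a=(a_1,a_2)$ with $\tau\le a_2\le2\tau$ and $|a_1|\le Aa_2$. Constant functions are steep.

**Lemma 1** *If $h_1,\dots,h_k$ agree on $Q$ with steep functions and $\epsilon_j=\pm1$, then*

$$\int_Q\Big|1_{\{x_2>0\}}+\sum_{j=1}^k\epsilon_jh_j\Big|\;\ge\;\rho^2\Big(\frac1{80Aq}-k\,(3/4)^q\Big).\tag{2}$$

**Proof** It suffices to find a complex function $\omega$, supported in $Q$ and with $|\omega|\le1$, such that

$$\Big|\int\omega h\Big|\le\rho^2(3/4)^q\ \text{ for every steep }h,\qquad\Big|\int_{x_2>0}\omega\Big|\ge\frac{\rho^2}{80Aq}.\tag{3}$$

Put $L=\rho/q=16A\tau$. Let $K$ be the $q$-fold convolution of the uniform density on $[-L/2,L/2]$. It is even, is supported in $[-\rho/2,\rho/2]$, and has its maximum $M$ at 0. Thus $M\ge1/\rho$. Define

$$\psi(y)=\exp\Big(\frac{2\pi iy}{3\tau}\Big),\qquad \chi=K*1_{[-\rho/2,\rho/2]},\qquad\omega(x)=M^{-1}\chi(x_1)K(x_2)\psi(x_2).$$

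Then $0\le\chi\le1$ and $\int\chi=\rho$. Also $|\omega|\le1$, and $\omega$ is supported in $[-\rho,\rho]\times[-\rho/2,\rho/2]$.

*First inequality.* Let $b$ be the uniform density on $[-L/2,L/2]^2$ and put $\beta(x)=b(x)\psi(x_2)$. Then $\omega=M^{-1}\nu*\beta^{*q}$, where $\nu$ is length measure on $[-\rho/2,\rho/2]\times\{0\}$.

Let $a$ be a period of $h$ as in the definition, let $T$ be translation by $a$, and put $S=(I+T)/2$. The number $\zeta=\psi(-a_2)$ satisfies $|1+\zeta|\le1$, and

$$\|Tb-b\|_1\le 2(|a_1|+|a_2|)/L\le1/2 .$$

Since $2S\beta=\psi\cdot\big((1+\zeta)b+\zeta(Tb-b)\big)$, it follows that $\|S\beta\|_1\le3/4$. By the periodicity of $h$,

$$\Big|\int\omega h\Big|=\Big|\int(S^q\omega)h\Big|\le M^{-1}\big\|\nu*(S\beta)^{*q}\big\|_1\le\rho^2(3/4)^q .$$

*Second inequality.* Let $K_0$ be the $(q-1)$-fold convolution, which is also even. For $0\le y\le L/2$,

$$K(y)=\frac1L\int_{y-L/2}^{y+L/2}K_0\;\ge\;\frac1L\int_0^{L/2}K_0=\frac M2 .$$

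Since $3\tau/2\le L/2$, this gives

$$\operatorname{Im}\int_{0<x_2<3\tau/2}\omega\;\ge\;\frac\rho2\int_0^{3\tau/2}\sin\frac{2\pi y}{3\tau}\,dy=\frac{3\rho\tau}{2\pi}.$$

Therefore one of the integrals of $\omega$ over $\{x_2>0\}$ and over $\{x_2>3\tau/2\}$ has modulus at least $\rho\tau/5=\rho^2/(80Aq)$. In the latter case, translate $\omega$ downward by $3\tau/2$. This keeps its support in $Q$ and preserves the first inequality. □

The second lemma locates the piece of boundary. Suppose that 2 or more lines through the origin, with pairwise angles at least $\varphi\in(0,\pi/2]$, divide the disk $B(0,R)$ into open sectors. Suppose that $F$ is constant on each sector and differs on adjacent sectors. Put

$$\gamma=\sin(\varphi/2),\qquad r=\gamma R/4,\qquad\rho=r/4,\qquad A=8/\gamma,\tag{4}$$

and let $D$ be the open disk $B(0,r)$.

**Lemma 2** *For each halfplane $H$ that meets $D$, there are orthonormal local coordinates, whose first axis is one of the given lines, in which the square $Q^+=[-2\rho,2\rho]^2$ satisfies the following:*

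1. *$Q^+\subset H\cap B(0,R)$, and $F=1_{\{x_2>0\}}$ on $Q^+$ off the first axis.*
2. *If a line meets $Q^+$ and misses $D$, its direction $a$ satisfies $|a_1|\le A|a_2|$.*

**Proof** There is a unit vector $e_0$ with $H\supset\{x:e_0\cdot x>r\}$. At most one of the given lines makes an angle smaller than $\varphi/2$ with $e_0^\perp$. Hence some unit vector $e$ along one of them has $e\cdot e_0\ge\gamma$.

Center the local coordinates at $Re/2$, with first axis along $e$. This center has inner product at least $2r$ with $e_0$, and it is at distance at least $2r$ from the other lines. All points of $Q^+$ are at distance less than $r$ from it. This proves the first claim, once the second axis is suitably oriented.

A line meeting $Q^+$ contains a point with $|x_2|\le r/2$. If it misses $D$ and is not perpendicular to $e$, it crosses the perpendicular to $e$ through the center of $D$ at a point with $|x_2|\ge r$. The first coordinates of these two points differ by at most $R$. The slope is therefore at least $r/(2R)=1/A$ in absolute value. □

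### 3.2. Behavior of the flips between the samples

The function $E_t$ vanishes only at samples, whereas Eq. (2) involves an integral. It is not enough to know that $E_t$ is nonzero on a small set, since it might be large there. The order of the flips gives the needed control.

For $x\in\mathbb R^d$, form the *word* of $x$ as follows. Its first letter is $2F(x)-1$. The remaining letters are the signs $\sigma_j$, in order, of those $H_j$, $1\le j\le m+1$, that contain $x$. Let $V(x)$ be the number of adjacent pairs of equal letters. The word of a sample alternates, so $V=0$ on $X$.

For $x\in H_t$, sum the averages of all adjacent pairs of letters up to the letter $\sigma_t$. The result is exactly $E_t(x)$. Each average is 0 or $\pm1$, and it is nonzero only for an equal pair. Hence

$$|E_t|\le V\quad\text{on }H_t.\tag{5}$$

The following form of the $\varepsilon$-net theorem is used [11]. Suppose that a class of sets induces at most $\Pi$ subsets on any $2N$ points, and that $\varepsilon N\ge8$. Then, with probability at least $1-2\Pi\,2^{-\varepsilon N/2}$, every member of probability greater than $\varepsilon$ contains one of $N$ independent samples.

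**Lemma 3** *Let $X$ consist of $N$ independent samples from a distribution $P$ on $\mathbb R^d$, let $F$ be measurable, and let $\alpha=N/d\ge108$. With probability at least $1-\alpha^{-d}$, every flip sequence, of any length $m$, satisfies*

$$\int V\,dP\le40\,(m+2)\log(m+2)\,\frac{\log\alpha}{\alpha}.\tag{6}$$

**Proof** Regard the first letter as coming from a special entry $H_0=\mathbb R^d$ whose sign depends on $x$. Pad $H_0,\dots,H_{m+1}$ with empty halfspaces to a list of length $2^k<2(m+2)$.

For a dyadic interval $I$ of indices with $|I|\ge2$, let $B_I$ be the set of points $x$ such that both halves of $I$ contribute to the word of $x$, and the last letter from the left half equals the first letter from the right half. Any 2 indices lie in opposite halves of exactly one dyadic interval. Therefore

$$V=\sum_I1_{B_I}.$$

In particular, no $B_I$ contains a sample.

Halfspaces have VC dimension $d+1$. By Sauer's lemma, they induce at most $(6\alpha)^{2d}$ subsets on $2N$ points. Allowing for the signs and the special entry, one entry of the list has at most $3(6\alpha)^{2d}\le\alpha^{3d}$ behaviors on those points. The class of all possible sets $B_I$ with $|I|=\ell$ thus induces at most $\alpha^{3d\ell}$ subsets.

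Apply the $\varepsilon$-net theorem to this class with $\varepsilon=10\ell\log\alpha/\alpha$. The failure probability is at most $2\alpha^{-2d\ell}$, and the sum over all $\ell\ge2$ is less than $\alpha^{-d}$. Outside this event, $P(B_I)\le10|I|\log\alpha/\alpha$ for every flip sequence and every $I$. Finally,

$$\sum_I|I|=k2^k\le4(m+2)\log(m+2).\qquad\square$$

### 3.3. Random samples

Let $P_0$ be a distribution with a density on $\mathbb R^p$, $p\ge2$, and let $F:\mathbb R^p\to\{0,1\}$ be measurable. For $d\ge p$, an input is $x=(x',x'')\in\mathbb R^p\times\mathbb R^{d-p}$. Here $x'$ has distribution $P_0$, the part $x''$ is independent of $x'$ and has any density, and the label is $F(x')$.

**Definition 3 (Crossing)** *The function $F$ has a crossing if there is a ball with the following properties. The density of $P_0$ is bounded below on it by a positive constant. It is divided into sectors by finitely many, and at least 2, hyperplanes that share a $(p-2)$-dimensional flat through its center. The function $F$ is constant on each open sector and differs on adjacent sectors.*

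EXOR and chessboard patterns have crossings under Gaussian inputs. Nothing is assumed about $F$ outside the ball.

**Theorem 1** *Suppose that $F$ has a crossing. There are $c,\alpha_0>0$, depending only on $F$ and $P_0$, with the following property. For all $d\ge p$ and $N$ with $\alpha=N/d\ge\alpha_0$, a set $X$ of $N$ independent inputs satisfies*

$$\frac{c\,\alpha}{\log^3\alpha}\le s(X,F)\le\alpha+2\tag{7}$$

*with probability at least $1-\alpha^{-d}$. The upper bound holds almost surely for all labelings of $X$.*

**Proof** *Upper bound.* This adapts the argument of Baum [7]. Almost surely, any $d+1$ samples are affinely independent. By symmetry, assume that the set $U$ of samples labeled 1 has at most $N/2$ elements.

If $|U|>d$, take the hyperplane of a facet of the convex hull of $U$. If $0<|U|\le d$, take a hyperplane containing $U$ and no other sample. In both cases, the hyperplane contains $\min(d,|U|)$ points of $U$ and no other sample, and one of its open sides misses $U$.

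Flip that open side, and then flip its closure. Both flips are legal, and their only net effect is to remove the points on the hyperplane from $U$. Repeating this takes at most $2\lceil N/(2d)\rceil\le\alpha+2$ flips.

*Lower bound.* Assume the event of Lemma 3 and take a shortest flip sequence, of length $m\le\alpha+2$.

Use orthonormal coordinates $x'=(y,y')$ centered at the crossing, with $y\in\mathbb R^2$ orthogonal to the common flat. The ball contains a cylinder $\{|y|<R,\ |y'|<R\}$, on which the density is bounded below. By Fubini's theorem and the independence of $x''$, there are values of $y'$ and $x''$, with $|y'|<R$, for which

$$\int_{|y|<R}V(y,y',x'')\,dy\le C\int V\,dP.\tag{8}$$

The constant does not depend on $d$. Restrict everything to the plane obtained by fixing these values. Each $H_j$ becomes a halfplane, possibly empty or full, and $F$ has the form required in Lemma 2.

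Let $t\ge1$ be the first index for which $H_t$ meets $D$. It exists because $H_{m+1}$ is the whole plane. Apply Lemma 2 to $H_t$ and use its local coordinates.

For $j<t$, the boundary of $H_j$ misses $D$. Either $1_{H_j}$ is constant on $Q^+$, or its boundary meets $Q^+$. In the latter case, $1_{H_j}$ is invariant along a direction with $|a_1|\le A|a_2|$, so it is steep for every $q$.

Thus, on $Q$, the function $E_t$ has the form in Eq. (2), with at most $m+1$ steep terms, including the constant. Choose $q=\lceil C\log(m+2)\rceil$, with $C$ so large that $(m+1)(3/4)^q\le1/(160Aq)$. Lemma 1 and Eq. (5) give

$$\int_QV\ge\int_Q|E_t|\ge\frac{c}{\log(m+2)}.$$

Together with Eqs. (6) and (8), this yields

$$(m+2)\log^2(m+2)\ge c\,\alpha/\log\alpha .$$

Since $m\le\alpha+2$, the lower bound follows for large $\alpha_0$. □

Theorem 1 determines which networks of its own type a semicorrect cascade can reproduce with bounded size.

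**Theorem 2** *Let $P_0$ be supported on an open convex set $\Omega$, with a positive continuous density there. Let $F$ be the ex-or of $k\ge1$ neurons with distinct hyperplanes. If no 2 of the hyperplanes meet in $\Omega$, then $s(X,F)\le k$ almost surely. Otherwise, the conclusion of Theorem 1 holds.*

**Proof** Suppose that 2 hyperplanes meet in $\Omega$. On their common flat, choose a point of $\Omega$ that lies only on those hyperplanes of the network that contain the whole flat. A small ball around this point gives a crossing.

Suppose now that no 2 meet in $\Omega$, and ignore the hyperplanes that miss $\Omega$. Among the open sides of the remaining ones, choose $H$ such that $H\cap\Omega$ is minimal under inclusion.

No other hyperplane meets $H\cap\Omega$. Indeed, its intersection with $\Omega$ would be connected and disjoint from $\partial H$, and would therefore lie in $H$. The convex set $\Omega\setminus H$ would then lie on one side of it, and the other side would contradict minimality.

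Hence $F$ is constant on $H\cap\Omega$. Flipping $H$ removes one neuron from the ex-or, up to complementation, and induction completes the proof. □

For standard Gaussian inputs, a rotation places any fixed network in this setting with $\Omega=\mathbb R^p$. The size then stays bounded exactly when the distinct hyperplanes are all parallel.

## 4. Learning in discrete weight space

Let $n$ be even, and consider the grid

$$X_n=\Big\{\pm\tfrac12,\pm\tfrac32,\dots,\pm\tfrac{n-1}2\Big\}^2 .$$

For an integer $W\ge1$, let $s_W(F)$ be the semicorrect size when both input weights of every neuron are integers in $[-W,W]$. Thresholds are unrestricted. If no such cascade exists, $s_W(F)=\infty$. The EXOR labeling is $F_\oplus=1_{\{x_1>0\}}\oplus1_{\{x_2>0\}}$, which uses only the weights 0 and 1.

### 4.1. Lower bound

A halfplane with small integer weights has a short period on the grid. Lemma 1 can therefore be applied without any sampling error.

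**Theorem 3** *There is an absolute constant $c>0$ such that $s_W(F_\oplus)\ge c\,2^{cn/W}$ for all even $n$ and all $W\ge1$.*

**Proof** Take a flip sequence of length $m\ge1$ with these weights. Use Eq. (4) with $R=n/2$ and $\varphi=\pi/2$, so that $\rho=n/(32\sqrt2)$ and $A=8\sqrt2$. Put $q=\lfloor n/(8192W)\rfloor$. If $q<2$, the claim holds for small $c$. Otherwise, $\tau=n/(8192q)\ge W$ and $\rho\ge1$.

Let $H_t$ be the first halfplane that meets $D$, and apply Lemma 2. The local axes are parallel to the grid.

For a function $g$, let $\hat g(x)$ be its value at the center of the unit cell of the integer lattice that contains $x$. For $x\in Q$, this center lies in $X_n\cap Q^+\subset X_n\cap H_t$. Hence $\hat E_t=0$ almost everywhere on $Q$. Also $\hat F_\oplus=F_\oplus$ almost everywhere.

Let $j<t$. If $\partial H_j$ misses $Q^+$, then $\hat1_{H_j}$ is constant on $Q$. Otherwise, $\partial H_j$ has an integer direction $v$, obtained by rotating the weight vector, with $|v_1|\le A|v_2|$ and $1\le|v_2|\le W\le\tau$. Every integer multiple of $v$ is a period of $\hat1_{H_j}$, and some multiple has second coordinate in $[\tau,2\tau]$. So $\hat1_{H_j}$ is steep.

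The left side of Eq. (2), applied to $\hat E_t$, is zero. Therefore

$$m+1\ge\frac{(4/3)^q}{80Aq},$$

which proves the claim. □

### 4.2. Upper bound

The construction below works like the Chinese rings puzzle. To change one sample, all other samples on a line through it are changed first, recursively, and then the whole line is flipped. The recursion is ordered by a polygon built from primitive vectors, as in the work of Jarník [12]. Such vectors are also used in the analysis of convex peeling of the grid [13].

**Theorem 4** *There is an absolute constant $C$ such that, if $Cn^{1/3}\le W\le n$, every labeling $F$ of $X_n$ satisfies $s_W(F)\le6n^2\,2^{C(n/W)^2}$.*

**Proof** *The norm.* Let $\Lambda$ contain one vector from each pair $\pm v$ of primitive integer vectors with $W/2<\|v\|_\infty\le W$. The standard count of coprime pairs gives $cW^2\le|\Lambda|\le4.5W^2$.

The polygon $J=\sum_{v\in\Lambda}[-v,v]$ has support function $h(e)=\sum_{v\in\Lambda}|e\cdot v|$. The set $\pm\Lambda$ is invariant under a quarter turn, and $|e\cdot v|+|e\cdot v^\perp|\ge W/2$ for unit vectors $e$. Hence

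$$c_0W^3\le h(e)\le7W^3$$

for an absolute $c_0>0$. Let $\|x\|=\max_e(e\cdot x)/h(e)$ be the norm with unit ball $J$. On $X_n$ it is at most $t_0:=n/(c_0W^3)$, and $t_0\le1/24$ if $C$ is large. Put

$$\theta=\frac1{48t_0W^2}=\frac{c_0W}{48n}\le1,\qquad\delta=\frac{\theta}{56W^2}.$$

At most $2W^2\theta+1$ vectors of $\Lambda$ lie, up to sign, in a closed sector of angle $\theta$. Indeed, consecutive ones span with the origin nonoverlapping triangles of area at least $1/2$, all inside a circular sector of area $W^2\theta$.

*Growth along a supporting line.* Let $x\in X_n$ and $t=\|x\|$. Then $x$ lies on an edge of $tJ$, which is parallel to some $v\in\Lambda$. It is claimed that

$$\|x+jv\|\ge\|x\|+|j|\delta\quad\text{for all integers }j.\tag{9}$$

Let $e$ be the outer unit normal of this edge. Then $x=t\sum_{w\in\Lambda}\epsilon_ww$, where $\epsilon_w=\operatorname{sgn}(e\cdot w)$ for $w\ne v$, and $|\epsilon_v|\le1$. For $j\ne0$, let $e'$ be $e$ rotated by $\theta$ toward $jv$. Consider

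$$h(e')-\frac{e'\cdot x}{t}=\sum_{w\in\Lambda}\big(|e'\cdot w|-\epsilon_w\,e'\cdot w\big).$$

A term can be nonzero only if $w$ is orthogonal to a unit vector on the arc from $e$ to $e'$. There are at most $2W^2\theta+1$ such terms, and each is at most $2|w|\sin\theta\le3W\sin\theta$. Since $t(2W^2\theta+1)\le1/12$, it follows that

$$e'\cdot x\ge t\,h(e')-\tfrac14W\sin\theta .$$

Also $e'\cdot jv\ge\frac12|j|W\sin\theta$. Adding these inequalities and dividing by $h(e')\le7W^3$ proves Eq. (9).

*The recursion.* Suppose that $x$ is labeled 1 and all samples of larger norm are labeled 0. It is claimed that at most

$$T(x):=6\cdot4^{(t_0-\|x\|)/\delta}$$

legal flips change the label of $x$ to 0 and leave all other labels as they were. A flip can be undone by repeating it. The reversed sequence therefore changes $x$ from 0 to 1 under the same condition on the samples of larger norm.

The claim is proven by induction on decreasing norm. Since $v$ is primitive, the other samples on the line $x+\mathbb Rv$ have the form $x+jv$. By Eq. (9), they have larger norm and are labeled 0. Change them to 1 in order of nondecreasing norm, so that the inductive hypothesis applies each time.

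The open halfplane beyond the line contains only samples of norm greater than $\|x\|$, and these are still labeled 0. Flip this halfplane and then its closure. Both flips are legal and have admissible weights. Their net effect is to set the whole line to 0, so only the label of $x$ has changed overall. The number of flips is at most

$$2+T(x)\sum_{j\ne0}4^{-|j|}=2+\tfrac23T(x)\le T(x).$$

Finally, remove the samples labeled 1 in order of nonincreasing norm. This takes at most $6n^2\,4^{t_0/\delta}$ flips, and $t_0/\delta=2688\,(n/c_0W)^2$. □

A condition of the form $W\ge Cn^{1/3}$ is unavoidable, by the classical criterion of Katz [14]. If primitive directions $v$ satisfy $\sum|v_1|<n$ and $\sum|v_2|<n$, some nonzero $n\times n$ array has zero sum on every line in those directions. This applies to all admissible directions when $5W^3<n$. The array is then orthogonal to all admissible halfplanes and to the constants. By Eq. (1) with $t=m+1$, the indicator of a point in its support has no flip sequence.

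To read Theorems 3 and 4 in bits, let $n=2^b$ and $W=2^{b-\Delta}$, with $0\le\Delta\le2b/3-C$. Then

$$c\,2^{\Delta}-C\;\le\;\log s_W(F_\oplus)\;\le\;C\,4^{\Delta}+2b+3.\tag{10}$$

A size polynomial in the number of samples is possible if $\Delta\le\frac12\log b$, and it requires $\Delta\le\log b+O(1)$.

## 5. Comparison with sequential learning

A step of the SLA removes the remaining samples in a halfspace, provided that they all have the same label. Every flip sequence, including its final flip $H_{m+1}$, is such a run, because the samples covered for the first time by $H_j$ still have their original labels. Lower bounds for the SLA therefore apply to the cascade. The next property shows that they cannot account for Theorems 1 and 3.

**Property 2** *For EXOR, there is a run of the SLA on $X_n$ with at most $4n$ steps and weights $\pm1$. On $N$ uniform samples from $[-1,1]^2$, there is a run with real weights whose expected length is at most $10\lceil\sqrt N\rceil$.*

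**Proof** On the grid, let $r$ be the largest value of $|x_1|+|x_2|$ among the remaining samples. Each of the 4 halfplanes $\pm x_1\pm x_2\ge r$ contains remaining samples from one quadrant only. There are fewer than $n$ values of $r$.

For random samples, put $\eta=1/\lceil\sqrt N\rceil$ and let $r=2,2-\eta,\dots,\eta$. Suppose that the remaining samples satisfy $|x_1|+|x_2|\le r$. First remove, one at a time and extreme point first, those with $|x_1|>r-\eta$ or $|x_2|>r-\eta$. They lie in 4 triangles of area $\eta^2$ each, so their expected number is at most $N\eta^2$. Now each halfplane $\pm x_1\pm x_2>r-\eta$ contains remaining samples from one quadrant only, and 4 steps complete the stage. The expected total is at most $(2/\eta)(4+N\eta^2)\le10\lceil\sqrt N\rceil$. □

The planar results are collected in Table 1.

**Table 1.** Least number of neurons (steps, for the SLA) for EXOR in the plane.

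| | $N$ uniform samples from a square, real weights | $n\times n$ grid, integer weights at most $W$ |
|---|---|---|
| Unconstrained cascade | at most 2 | 2 |
| SLA | $O(\sqrt N)$ on average | at most $4n$ |
| Semicorrect cascade | at least $cN/\log^3N$ with high probability | at least $c\,2^{cn/W}$ |

## 6. Conclusion

Semicorrect separations make a convergent construction possible, but they exclude small solutions that the architecture itself allows. For random samples, a single crossing of class boundaries brings the network within a factor $O(\log^3(N/d))$ of the size that suffices for arbitrary labels, uniformly in the dimension. On a planar grid, the size needed for EXOR is at least exponential in the ratio of the input range to the weight range. Neither effect can be removed by a better search for the individual separations.

The results are asymptotic, and their constants are too weak to explain the particular experiments in [1]. Three questions remain open. It is not determined whether the logarithms in Eq. (7) are necessary, nor where the true exponent on the grid lies between $n/W$ and $(n/W)^2$. The lower bounds also do not cover targets without a crossing, such as a single quadrant or the two spirals.
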